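# Margin Based PU Learning with Kernels: An Off-Diagonal Label Bound and a Square-Root Law for Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from positive and unlabeled (PU) data is expected to become easier when the positive instances keep a margin from the decision boundary. We quantify this for nonlinear classifiers. For a kernel $\kappa$ and a margin $\tau$, the classical bound asks for about $\mathbb E\kappa(x,x)/\tau^2$ labels. We prove that unlabeled data replace this diagonal value by $\rho$, an $L^J$ norm of $\kappa(x,x')$ at two *independent* instances. For every $\theta>0$, $O((\rho/\tau^2)^{1+\theta})$ positive examples suffice. This holds for every kernel and distribution, provided that the accuracy and class prior are constants and the target score is at most a constant multiple of $\tau$ on most of the data. The order $J$ depends only on these constants and $\theta$.

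For normalized polynomial classifiers of fixed degree $k\ge2$ with a constant margin on subexponential data in $\mathbb R^d$, we deduce that the optimal number of labels is $d^{k/2+o(1)}$, against $\Theta(d^k)$ without unlabeled data. For even $k$ the same law holds on subgaussian data. These are sample complexity results, and we do not claim a polynomial running time.

## 1 Introduction

A PU learner receives a few positive examples and many unlabeled ones (Denis 1998; Liu et al. 2002; Elkan and Noto 2008). Standard analyses show that the unlabeled data can stand in for the missing negatives (du Plessis, Niu, and Sugiyama 2014). Margin based methods aim for more. Like the transductive SVM (Vapnik 1998; Joachims 1999), they assume that few instances lie near the boundary, and they use this to save labels.

Gong et al. (2018) formalized this assumption for PU learning as a *positive margin*. They studied iterative retraining of linear classifiers under truncated Gaussian distributions, and named two open directions: more general distributions, such as subgaussian ones, and nonlinear classifiers. Both lead to a basic question. For a general kernel and a general distribution, how many labels does a margin allow the unlabeled data to save?

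Existing theory falls into three groups.

1. Margin bounds apply to all kernels, but they are governed by the trace of the kernel operator or by sums of its trailing eigenvalues. This is so in supervised learning (Bartlett and Mendelson 2002; Sabato, Srebro, and Tishby 2013) and in transduction (El-Yaniv and Pechyony 2009; Tolstikhin, Blanchard, and Kloft 2014; Yang 2026). When the spectrum is flat, these bounds show no saving.
2. Large savings are known in structured models. Examples are separated density clusters (Singh, Nowak, and Zhu 2008), rotationally symmetric mixtures (Frei et al. 2022), and symmetric log-concave product distributions with a slab removed (Cao and Vempala 2023).
3. Balcan and Blum (2010), following Benedek and Itai (1991), bound the number of labels by the metric entropy of the classifiers compatible with the unlabeled data. The entropy itself then has to be estimated.

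We estimate this entropy for an arbitrary kernel, and obtain the following results.

- **An off-diagonal margin bound (Theorems 1 and 2).** Suppose that the target score is at most $B$ in absolute value outside a set of probability $\epsilon$, and let $\pi$ be the class prior. Then $\tilde O_\theta((\rho/(\tau^2\epsilon))^{1+\theta})$ positives give error $O(\epsilon/\pi)$. Here $\rho$ is the $L^J$ norm of $\kappa(x,x')$, with $J=\tilde O_\theta(B^2/\tau^2)$. The diagonal of the kernel affects only the number of unlabeled instances, and $\pi$ need not be known.
- **A square-root law (Theorem 3(a)–(c)).** Consider normalized polynomials of degree $k\ge2$ on subexponential data, with constant margin, accuracy and prior. Then $O(d^{k/2+\theta})$ positives and $O(d^k)$ unlabeled instances suffice, and neither exponent, $k/2$ or $k$, can be lowered. For even $k$ this remains true on subgaussian data.
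- **How empty the margin must be (Theorem 3(a), (d)).** In the same setting, the saving survives if the margin band has probability $c\tau/\log(1/\tau)$. It disappears if the band may have probability $5\tau$.

To our knowledge, no earlier bound for general kernels replaces the diagonal by the off-diagonal, and the exponent $k/2$ is new.

Section 2 fixes the model, Section 3 describes the learner, and Section 4 gives the analysis. Section 5 lists what remains open. The appendix contains the deferred proofs.

## 2 Background and Notation

Let $(x,y)$ be a random pair with $y\in\{-1,1\}$, and let $\pi=\mathbb P(y=1)>0$. The learner receives $m_+$ independent draws of $x$ given $y=1$. Independently, it receives $m_u$ independent draws of $x$.

Let $\phi$ be a feature map into a separable Hilbert space, and put
$$\kappa(x,x')=\langle\phi(x),\phi(x')\rangle,\qquad R^2=\mathbb E\kappa(x,x).$$
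A vector $w$ has the score $p_w(x)=\langle w,\phi(x)\rangle$ and predicts $+1$ on $S_w=\{x:p_w(x)>\tau/2\}$. We write $\mathrm{err}(w)$ for its misclassification probability, and $\mathrm{dis}(w,w')=\mathbb P(x\in S_w\triangle S_{w'})$.

Fix $0<\tau\le B$, an accuracy $\epsilon\in(0,1)$ and an integer $n\ge4$. The loss $\theta$ in the exponent will be $2/n$. Put
$$\Lambda=\frac B\tau,\qquad L=100\log\frac{n\Lambda}{\epsilon},\qquad \eta=\frac{\epsilon}{n\Lambda L},$$
$$\lambda=20n,\qquad J=2\left\lceil1280\,n\lambda^{2n^2}\Lambda^2L^2\right\rceil .$$
None of these depends on the kernel or on a dimension. For independent instances $x,x'$, define
$$\rho=\max\left\{\tau^2,\ \big(\mathbb E|\kappa(x,x')|^J\big)^{1/J}\right\}.$$
We assume that $\rho$ and $R$ are finite.

**Assumption 1 (positive margin).** There is $w^*$ with $\|w^*\|\le1$ whose score $p=p_{w^*}$ satisfies:

1. $y=1$ whenever $p(x)\ge\tau$, and $y=-1$ whenever $p(x)\le0$;
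2. $\mathbb P(0<p(x)<\tau)\le\eta$;
3. $\mathbb P(|p(x)|>B)\le\epsilon$.

Labels inside the band $0<p<\tau$ are arbitrary. The third condition sets the scale against which the margin is measured. It holds whenever $B^2\ge\mathbb Ep^2/\epsilon$.

The letter $C$ denotes absolute constants that may change from line to line, and $C_n$ depends only on $n$. Tensors carry the Frobenius norm, and logarithms are natural.

## 3 Positive Margin Based PU Learning with Kernels

Two examples with the linear kernel show what can go wrong.

First, let $x$ be standard Gaussian in $\mathbb R^d$. There is no margin, and the unlabeled data say nothing about the target.

Second, let $x$ be uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. Each of the $2^d$ labelings is realized by a unit vector with scores $\pm1$. There is a margin, but the unlabeled data again exclude nothing. Here $\kappa(x,x')=d$ with probability $1/d$, so its $L^J$ norm is $d^{1-1/J}$, almost as large as the diagonal.

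When $\rho$ is small, the second kind of failure cannot occur. Given a large family of classifiers, we will draw $w$ from it so that little entropy is lost and, for a typical $x$, the random score $p_w(x)$ behaves like a Gaussian. A Gaussian cannot put substantial mass on both sides of a band while avoiding the band itself. So if every member of the family has a margin, the prediction at $x$ hardly depends on $w$. The family then contains few essentially different classifiers, and a few positives can choose among them.

The learner uses three continuous, piecewise linear functions with values in $[0,1]$:

- $\alpha$ equals $1$ on $[\tau/4,3\tau/4]$ and $0$ outside $(0,\tau)$;
- $\beta$ equals $0$ on $[-B,B]$ and $1$ outside $(-2B,2B)$;
- $\chi$ equals $0$ on $(-\infty,\tau/4]$ and $1$ on $[3\tau/4,\infty)$.

Each is linear on the remaining intervals, hence $4/\tau$-Lipschitz. Let $\hat{\mathbb E}$ denote the average over the unlabeled sample, and let $C_0$ be the absolute constant of Theorem 1.

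> **Algorithm 1: Kernel positive margin PU learning**
>
> 1. **Input:** $\tau,B,\epsilon,n$, the positive sample and the unlabeled sample.
> 2. Let $\hat{\mathcal W}=\{w:\|w\|\le1,\ \hat{\mathbb E}\alpha(p_w)\le2\eta,\ \hat{\mathbb E}\beta(p_w)\le2\epsilon\}$.
> 3. Choose a maximal $\mathcal N\subseteq\hat{\mathcal W}$ whose distinct elements satisfy $\hat{\mathbb E}|\chi(p_w)-\chi(p_{w'})|>(C_0+7)\epsilon$.
> 4. Let $\widehat{\mathrm{miss}}(w)$ be the fraction of the positives that lie outside $S_w$.
> 5. **Output** a minimizer $\hat w\in\mathcal N$ of $\mathrm{crit}(w)=\hat{\mathbb E}\chi(p_w)+4\,\widehat{\mathrm{miss}}(w)$. If $\mathcal N$ is empty, output $0$.

Steps 2 and 3 are the cover construction of Balcan and Blum (2010). Step 5 is a penalized form of the rule of Liu et al. (2002). What is new is the proof that $\mathcal N$ is small.

## 4 Theoretical Results

We state four lemmas, proved in the appendix, and then derive the theorems.

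The first lemma finds a distribution of high entropy that satisfies a Poincaré-type inequality. It is in the spirit of Eldan's (2020) entropy-efficient decompositions, which control covariances. We need control at all orders.

**Lemma 1.** *Let $W$ be a nonempty finite subset of the unit ball, let $V$ be its span, and let $\sigma>0$. There is a distribution $\nu$ on $W$ with entropy $H(\nu)\ge\log|W|-\sigma^{-2}$ such that every polynomial $P$ on $V$ satisfies*
$$\mathrm{Var}_\nu P\le\sum_{i\ge1}\frac{\sigma^{2i}}{i!}\,\mathbb E_\nu\|\nabla^iP\|^2. \tag{1}$$

The off-diagonal of the kernel enters in the next lemma. Its induction on the degree resembles arguments for Poincaré distributions by Kothari and Steinhardt (2017) and Liu and Li (2022).

**Lemma 2.** *Let $\nu$ be as in Lemma 1, and put $s=\sigma/\sqrt{\log2}$. Define $c_j(x)$ by $\log\mathbb E_\nu e^{zp_w(x)}=\sum_{j\ge1}c_j(x)z^j$ near $z=0$. Then*
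$$\mathbb E_x|c_j(x)|\le s^{j-1}\rho^{j/2}\qquad(2\le j\le J).$$

For the values of $s$ that we can afford, this bound is useful only when $j>n$. The lower cumulants are controlled through positivity, by a finite form of Marcinkiewicz's (1939) theorem. Michelen and Sahasrabudhe (2019) proved related effective versions under a zero-free hypothesis. Here only finitely many cumulants are known.

Let $a$ be a bounded real random variable with variance $v$, and write $\log\mathbb Ee^{za}=\sum_jc_jz^j$. Call $a$ *regular at $T>0$* if, with $N=\max\{100,vT^2\}$,
$$J\ge10n\lambda^{2n^2}N\qquad\text{and}\qquad\sum_{j=n+1}^J|c_j|(\lambda^{2n}T)^j\le1. \tag{2}$$

**Lemma 3.** *If $a$ is regular at $T$, then $|c_j|T^j\le N$ for $2\le j\le n$. If moreover $vT^2\ge1$, then $\mathbb E(a-\mathbb Ea)^4\le2403v^2$.*

The last lemma says that a regular variable cannot straddle a nearly empty band.

**Lemma 4.** *If $\gamma>0$ and $a$ is regular at $T=L/\gamma$, then*
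$$\mathbb P(a>0)\,\mathbb P(a\le0)\le CnL\max\{1,\sqrt v/\gamma\}\left(\mathbb P(|a|<\gamma)+e^{-L/50}\right).$$

We can now count the classifiers that have a margin. Let
$$\mathcal W=\left\{w:\ \|w\|\le1,\ \ \mathbb P\big(|p_w-\tfrac\tau2|<\tfrac\tau4\big)\le3\eta,\ \ \mathbb P(|p_w|>2B)\le3\epsilon\right\}.$$

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for every kernel and distribution. If $W\subseteq\mathcal W$ and $\mathrm{dis}(w,w')\ge C_0\epsilon$ for all distinct $w,w'\in W$, then*
$$\log|W|\le\mathcal E:=C_n\left(\frac{\rho L^2}{\tau^2}\right)^{1+1/n}\epsilon^{-2/n}.$$

*Proof.* It suffices to treat finite nonempty $W$. Put
$$\gamma=\frac\tau4,\qquad T=\frac L\gamma,\qquad u=\lambda^{2n}T\sqrt\rho\ge1,\qquad s=\frac1{2u}\Big(\frac\epsilon u\Big)^{1/n}.$$
Take $\nu$ from Lemma 1 with $\sigma=s\sqrt{\log2}$. For fixed $x$ and $w\sim\nu$, consider $a=p_w(x)-\tau/2$, and let $v$ be its variance. Since $su\le1/2$, Lemma 2 gives
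$$\mathbb E_x\sum_{j=n+1}^J|c_j(x)|(\lambda^{2n}T)^j\le u\sum_{i\ge n}(su)^i\le2u(su)^n\le\epsilon.$$
Call $x$ *good* if the sum on the left is at most $1$ and $\nu(|p_w(x)|>2B)<10^{-4}$. By Markov's inequality, $x$ is good except with probability $(1+3\cdot10^4)\epsilon$.

We claim that $v\le16B^2$ for good $x$. Otherwise $v^{-1/2}\le T$, so $a$ is regular at $v^{-1/2}$. For an independent copy $a'$, Lemma 3 gives $\mathbb E(a-a')^4\le4812v^2$, while $\mathbb E(a-a')^2=2v$. The Paley–Zygmund inequality yields $\mathbb P(|a-a'|>\sqrt v)\ge1/4812$. On this event one of the two scores exceeds $2B$ in absolute value. Thus $\nu(|p_w(x)|>2B)\ge1/9624$, a contradiction.

For good $x$ we therefore have $\max\{100,vT^2\}\le256\Lambda^2L^2$, so $a$ is regular at $T$. Apply Lemma 4 and average over $x$. For independent $w,w'\sim\nu$,
$$\begin{aligned}\mathbb E\,\mathrm{dis}(w,w')&=2\,\mathbb E_x\big[\nu(a>0)\,\nu(a\le0)\big]\\&\le C\epsilon+CnL\Lambda\big(3\eta+e^{-L/50}\big)\le C'\epsilon,\end{aligned}$$
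where $C'$ is absolute. The last step uses the definition of $\eta$, the identity $n\Lambda e^{-L/100}=\epsilon$, and $Le^{-L/100}\le100$.

Set $C_0=4C'$. Then $\mathbb P(w\ne w')\le1/4$, so $\nu$ has an atom of mass at least $3/4$. Consequently
$$\log|W|-\sigma^{-2}\le H(\nu)\le\log2+\tfrac14\log|W|.$$
Since $\sigma^{-2}=4u^{2+2/n}\epsilon^{-2/n}/\log2$, the theorem follows. ∎

The guarantee for the learner follows by standard arguments, given in the appendix.

**Theorem 2.** *Suppose that Assumption 1 holds, that $\delta\in(0,1)$, and that*
$$m_+\ge C\,\frac{\mathcal E+\log(2/\delta)}{\epsilon},\qquad m_u\ge C\,\frac{R^2/\tau^2+\log(2/\delta)}{\eta^2}.$$
*Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat w$ with $\mathrm{err}(\hat w)\le C\epsilon/\pi$.*

To interpret the bound, let $\Sigma=\mathbb E\,\phi(x)\otimes\phi(x)$. The classical quantity $R^2$ is the trace of $\Sigma$, whereas the $L^2$ norm of $\kappa(x,x')$ is its Hilbert–Schmidt norm. So when the moments of $\kappa(x,x')$ up to order $J$ are comparable, the labels pay for the Hilbert–Schmidt norm and the unlabeled data pay for the trace. For $D$ isotropic features these are $\sqrt D$ and $D$.

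The second example of Section 3 has entropy of order $d=\rho^{J/(J-1)}$ for small fixed $\epsilon$. Hence some loss in the exponent is unavoidable for any bound that uses a fixed moment of the kernel.

We next show that the bound is sharp for polynomials. Call $x\in\mathbb R^d$ *subexponential* if $\|\langle u,x\rangle\|_{L^q}\le2q$ for all unit vectors $u$ and all $q\ge2$. Call it *subgaussian* if this holds with $2\sqrt q$ in place of $2q$. No independence or density is assumed.

Fix $k\ge2$, $\tau\in(0,10^{-4}]$ and $\epsilon_0\in(0,10^{-3}]$. Let $\mathcal P(\zeta)$ be the family of laws of $(x,y)$ for which $x$ is subexponential, $\pi\ge1/200$, and some polynomial $p$ of degree at most $k$ satisfies:

- its squared coefficients sum to at most $1$, and $\mathbb Ep(x)^2\le2$;
- $y=1$ whenever $p(x)\ge\tau$, and $y=-1$ whenever $p(x)\le0$;
- $\mathbb P(0<p(x)<\tau)\le\zeta$.

Let $\mathcal P_{\rm sg}(\zeta)$ be the subgaussian subfamily. To *learn* a family means to reach error at most $\epsilon_0$ with probability at least $0.9$ on each member. In the lower bounds, labeled examples may be positives or draws of $(x,y)$, and the learner may output any classifier.

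**Theorem 3.** *Let $\theta>0$. As $d\to\infty$, with implied constants depending only on $k,\tau,\epsilon_0,\theta$, the following hold.*

*(a) For some $c=c(k,\epsilon_0,\theta)>0$, Algorithm 1 learns $\mathcal P(c\tau/\log(1/\tau))$, and hence $\mathcal P(0)$, from $O(d^{k/2+\theta})$ positives and $O(d^k)$ unlabeled instances.*

*(b) Learning $\mathcal P(0)$ requires $\Omega(d^{k/2})$ labeled examples, even if the law of $x$ is known. For even $k$, so does learning $\mathcal P_{\rm sg}(0)$.*

*(c) Learning $\mathcal P_{\rm sg}(0)$ requires $\Omega(d^k)$ examples in total. In particular, without unlabeled data it requires $\Omega(d^k)$ labels.*

*(d) Learning $\mathcal P_{\rm sg}(5\tau)$ requires $\Omega(d^k)$ labeled examples, even if the law of $x$ is known.*

The classical margin bound gives $O(d^k)$ labels for $\mathcal P(0)$. By (c), a margin alone does not improve on this. By (d), unlabeled data alone do not either. By (a) and (b), the two together halve the exponent, and no learner can do better.

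## 5 Conclusion

Under a positive margin, unlabeled data replace the diagonal of the kernel by its off-diagonal in the label bound. For polynomials of degree $k\ge2$, in the setting of Theorem 3, this gives the exact exponent on subexponential data, and on subgaussian data when $k$ is even.

Several questions are not settled here. Algorithm 1 searches a nonconvex set, and we have not shown that iterative retraining, or any polynomial-time method, attains its label bound. For odd $k\ge3$ on subgaussian data, our results place the exponent between $(k-1)/2$ and $k/2$. For linear classifiers the same argument gives $O(d^{1/2+\theta})$ labels, which we do not claim to be optimal.

## Appendix

### Proof of Lemma 1

Let $w\sim\nu$ and $Y=w+\sigma Z$, where $Z$ is an independent standard Gaussian vector in $V$. Choose $\nu$ to maximize
$$H(\nu)-2I(w;Y),$$
which is a continuous function on the simplex of distributions on $W$.

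For every distribution on $W$,
$$0\le I(w;Y)\le\mathbb E\,\mathrm{KL}\big(N(w,\sigma^2I)\,\|\,N(0,\sigma^2I)\big)\le\frac1{2\sigma^2}.$$
Comparison with the uniform distribution gives $H(\nu)\ge\log|W|-\sigma^{-2}$.

Let $g$ be a function on $W$ with $\mathbb E_\nu g=0$, and put $\bar g(Y)=\mathbb E[g\mid Y]$. Both functions are bounded. Replacing $\nu$ by $(1+tg)\nu$ multiplies the density of $Y$ by $1+t\bar g$. The second derivative of $H$ at $t=0$ is $-\mathbb Eg^2$. The mutual information is the differential entropy of $Y$ minus a constant, so its second derivative is $-\mathbb E\bar g^2$. Maximality therefore gives
$$\mathbb E\bar g^2\le\tfrac12\mathbb Eg^2.$$

Given $P$, the polynomial $f=e^{-\sigma^2\Delta/2}P$ satisfies $\mathbb Ef(w+\sigma Z)=P(w)$ for every fixed $w\in V$. Taking $g=P-\mathbb E_\nu P$,
$$\mathrm{Var}P=\mathrm{Cov}\big(\bar g(Y),f(Y)\big)\le\sqrt{\tfrac12\mathrm{Var}P\cdot\mathrm{Var}f(Y)}.$$
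Thus $2\,\mathrm{Var}P\le\mathrm{Var}f(Y)=\mathrm{Var}P+\mathbb E\,\mathrm{Var}(f(Y)\mid w)$. The Hermite expansion in $Z$ gives
$$\mathrm{Var}(f(Y)\mid w)=\sum_{i\ge1}\frac{\sigma^{2i}}{i!}\|\nabla^iP(w)\|^2,$$
and (1) follows. ∎

### Proof of Lemma 2

For small $t\in V$, define symmetric tensors $\Gamma_j$ and $A_j(w)$ by
$$\Psi(t)=\log\mathbb E_\nu e^{\langle t,w\rangle}=\sum_{j\ge1}\langle\Gamma_j,t^{\otimes j}\rangle,\qquad e^{\langle t,w\rangle-\Psi(t)}=\sum_{j\ge0}\langle A_j(w),t^{\otimes j}\rangle.$$
The $A_j$ are the Appell polynomials of $\nu$. We have $A_0=1$ and $\mathbb E_\nu A_j=0$ for $j\ge1$.

Fix an orthonormal basis of $V$. Differentiating the second series in $w$ shows that, for every symmetric tensor $U$ of order $j$,
$$\partial_{l_1}\cdots\partial_{l_i}\langle A_j,U\rangle=\langle A_{j-i},U_{l_1\dots l_i}\rangle,$$
where $U_{l_1\dots l_i}$ is the slice of $U$ with $i$ indices fixed.

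We claim that $\mathbb E_\nu\langle A_j,U\rangle^2\le s^{2j}\|U\|^2$. This is clear for $j=0$. For $j\ge1$, inequality (1) and induction give
$$\mathbb E_\nu\langle A_j,U\rangle^2\le\sum_{i=1}^j\frac{\sigma^{2i}}{i!}s^{2(j-i)}\|U\|^2\le(e^{\log2}-1)s^{2j}\|U\|^2,$$
which proves the claim.

Comparing coefficients in $\partial_l\Psi(t)=\mathbb E_\nu[w_le^{\langle t,w\rangle-\Psi(t)}]$ gives $j(\Gamma_j)_l=\mathbb E_\nu[w_lA_{j-1}]$. Pair this with a unit symmetric tensor and use Cauchy–Schwarz and the claim. We obtain $\|(\Gamma_j)_l\|^2\le s^{2(j-1)}\mathbb E_\nu w_l^2$. Summing over $l$ yields $\|\Gamma_j\|\le s^{j-1}$.

Finally, $c_j(x)=\langle\Gamma_j,\phi(x)^{\otimes j}\rangle$. Let $e(x)=\mathrm{sign}(c_j(x))\,\mathbf 1\{\|\phi(x)\|\le r\}$. Then
$$\big\|\mathbb E[e(x)\phi(x)^{\otimes j}]\big\|^2=\mathbb E\big[e(x)e(x')\kappa(x,x')^j\big]\le\rho^j.$$
Hence $\mathbb E[e(x)c_j(x)]\le s^{j-1}\rho^{j/2}$. Let $r\to\infty$. ∎

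### Proof of Lemma 3

In this proof and the next, put
$$b=a-\mathbb Ea,\qquad K(z)=\sum_{j=2}^Jc_jz^j,\qquad F(z)=e^{K(z)}=\sum_{p\ge0}f_pz^p.$$
Then $f_p=\mathbb Eb^p/p!$ for $p\le J$, and for every $r>0$,
$$\sum_p|f_p|r^p\le\exp\Big(\sum_{j=2}^J|c_j|r^j\Big). \tag{3}$$

Suppose that the first assertion fails. Since $c_2T^2=vT^2/2<N$, there is $t_0<T$ with $\max_{3\le j\le n}|c_j|t_0^j=N$.

*Step 1: one term dominates at some radius.* Put $t_i=\lambda^it_0$. Let $j_i$ be the largest index in $\{2,\dots,n\}$ that maximizes $|c_j|t_i^j$. This sequence is nondecreasing, and $j_0\ge3$. So two consecutive terms among $j_0,j_2,\dots,j_{2n}$ coincide. That is, $j_{i-1}=j_{i+1}=j\ge3$ for some odd $i<2n$.

Put $t=t_i$ and $M=|c_j|t^j$. Since also $j_i=j$, we have $M\ge N\ge100$. For $2\le l\le n$ with $l\ne j$, we have $|c_l|t^l\le M/\lambda$. This follows from maximality at $t_{i-1}$ when $l<j$, and at $t_{i+1}$ when $l>j$. Together with (2), it gives
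$$|K(z)-c_jz^j|\le nM/\lambda+1\le0.06M\qquad(|z|\le t).$$
Choose $z$ with $|z|=t$ and $c_jz^j=M$, and with argument within $\pi/j$ of $\pi/2$. (In this step $\pi$ is the circle constant.) Then $|\mathrm{Re}\,z|^j\le(\sqrt3/2)^3t^j\le0.65t^j$, so
$$\mathrm{Re}\,K(z)-K(\mathrm{Re}\,z)\ge0.23M>\log2. \tag{4}$$

*Step 2: positivity forbids (4).* Let $G=\sum_{l=2}^J|c_l|(2t)^l$. Since $2t\le\lambda^{2n}t_0$,
$$100\le G\le nN\lambda^{2n^2}\le J/10.$$
Define $P_z=\sum_{l\le J/2}(zb/2)^l/l!$. Expand $F((z+z')/2)$ as a double power series in $z,z'$. Its terms of degree at most $J/2$ in each variable sum to $\mathbb E[P_zP_{z'}]$. By (3), for $|z|,|z'|\le t$,
$$\Big|\mathbb E[P_zP_{z'}]-F\big(\tfrac{z+z'}2\big)\Big|\le\sum_{p>J/2}|f_p|t^p\le2^{-J/2}e^G\le\tfrac12e^{-G}.$$
Now $|\mathbb EP_z^2|\le\mathbb E[P_zP_{\bar z}]$ and $F(\mathrm{Re}\,z)\ge e^{-G}$. Therefore
$$|F(z)|\le F(\mathrm{Re}\,z)+e^{-G}\le2F(\mathrm{Re}\,z).$$
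This contradicts (4) and proves the first assertion.

If $vT^2\ge1$, then $a$ is also regular at $v^{-1/2}$, with $N=100$. Hence $|c_4|\le100v^2$, and $\mathbb Eb^4=24c_4+3v^2\le2403v^2$. ∎

### Proof of Lemma 4

Note that $L\ge64$ and $J\ge4L$. We may assume that $\mathbb P(|a|<\gamma)\le1/2$. Let $h=\gamma/\sqrt L\le\gamma/8$, so that $h^2T^2=L$. Put $\psi(a)=\Phi(a/h)-\frac12$, where $\Phi$ is the standard normal distribution function. We bound $\mathbb E[b\psi(a)]$ from both sides. In this proof $\pi$ is the circle constant.

*Lower bound.* We have $\mathbb E|a|\ge\gamma/2\ge4h$. If $\sqrt v\ge\gamma$, then Lemma 3 and Hölder's inequality give
$$2\,\mathbb E|a|\ge\mathbb E|b|\ge\frac{v^{3/2}}{(\mathbb Eb^4)^{1/2}}\ge\frac{\sqrt v}{50}.$$
In either case, $\mathbb E|a|\ge\max\{\gamma,\sqrt v\}/100$.

Let $a'$ be an independent copy of $a$. Since $\Phi(1)-\frac12>\frac13$, on the event $a>0\ge a'$ we have
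$$(a-a')(\psi(a)-\psi(a'))\ge\tfrac13(a-a'-2h).$$
The left side is always nonnegative, is symmetric in $a,a'$, and has mean $2\,\mathbb E[b\psi(a)]$. Writing $\omega=\mathbb P(a>0)\mathbb P(a\le0)$, we get
$$\mathbb E[b\psi(a)]\ge\frac\omega3\big(\mathbb E|a|-2h\big)\ge\frac{\omega}{600}\max\{\gamma,\sqrt v\}. \tag{5}$$

*Upper bound.* We use a Fourier form of the cumulant expansion of Stein's identity (compare Barbour 1986). Put $G=nN\le J/10$. By Lemma 3 and (2), $\sum_{j=2}^J|c_j|T^j\le G$. So the polynomial $Q(z)=K'(z)/z$ satisfies $|Q(z)|\le2G/T^2$ for $|z|\le T/2$.

Let $g(t)=\mathbb E[be^{ita}]/(it)$. Since $\mathbb Eb=0$, we have $|g(t)|\le v\le G/T^2$. Fourier inversion gives
$$\mathbb E[b\psi(a)]=\frac1{2\pi}\int_{\mathbb R}e^{-h^2t^2/2}g(t)\,dt.$$

Let $t$ be real with $|t|\le T/4$. By (3), $|f_p|\le e^GT^{-p}$, and $e^G2^{-J}\le e^{-L}$. As $J$ is even, $\mathbb E|b|^J=J!f_J$. Taylor's theorem therefore gives
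$$|\mathbb Ee^{itb}-F(it)|\le2\sum_{p\ge J}|f_p||t|^p\le e^{-L},$$
$$|\mathbb E[be^{itb}]-F'(it)|\le2\sum_{p\ge J}p|f_p||t|^{p-1}\le\frac{|t|e^{-L}}{T^2}.$$
Since $F'(z)=zQ(z)F(z)$, it follows that $|g(t)-Q(it)\mathbb Ee^{ita}|\le3Ge^{-L}/T^2$. Also
$$\int_{|t|>T/4}e^{-h^2t^2/2}dt\le\frac{8T}Le^{-L/32}.$$
Hence
$$\mathbb E[b\psi(a)]\le\mathbb E|q(a)|+\frac{CG}Te^{-L/32},\qquad q(a)=\frac1{2\pi}\int_{-T/4}^{T/4}e^{-h^2t^2/2}Q(it)e^{ita}dt.$$

For every $a$ we have $|q(a)|\le CG/T$. If $|a|\ge\gamma$, move the path of integration to the other three sides of the rectangle of height $T/8$, in the half-plane where $|e^{ita}|\le1$. On this path $|t|\le T/2$. The factor $|e^{-h^2t^2/2+ita}|$ is at most $e^{-3L/128}$ on the vertical sides, and at most $e^{L/128-L/8}$ on the horizontal side. So $|q(a)|\le C(G/T)e^{-L/50}$ for such $a$. Thus
$$\mathbb E[b\psi(a)]\le\frac{CG}T\left(\mathbb P(|a|<\gamma)+e^{-L/50}\right).$$
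Finally $G/T\le nT\max\{\gamma^2,v\}$. Comparison with (5) proves the lemma. ∎

### Proof of Theorem 2

The class $\{p_w:\|w\|\le1\}$ has Rademacher complexity at most $R/\sqrt{m_u}$. Consider the $[0,1]$-valued functions
$$\alpha(p_w),\qquad\beta(p_w),\qquad\chi(p_w),\qquad|\chi(p_w)-\chi(p_{w'})|.$$
Apply symmetrization, contraction and McDiarmid's inequality (Bartlett and Mendelson 2002). With probability at least $1-\delta/2$, uniformly over the unit ball, their empirical and true means differ by at most
$$C\,\frac{R/\tau+\sqrt{\log(2/\delta)}}{\sqrt{m_u}}\le\eta\le\epsilon.$$
On this event $w^*\in\hat{\mathcal W}\subseteq\mathcal W$.

For $w\in\mathcal W$, the function $\chi(p_w)$ equals the indicator of $S_w$ outside a set of probability $3\eta$. So on $\hat{\mathcal W}$, the quantity $\hat{\mathbb E}\chi(p_w)$ is within $4\epsilon$ of $\mathbb P(S_w)$, and the empirical distance in Step 3 is within $7\epsilon$ of $\mathrm{dis}$. Theorem 1 gives $\log|\mathcal N|\le\mathcal E$. By maximality, some $w_0\in\mathcal N$ has $\mathrm{dis}(w_0,w^*)\le(C_0+14)\epsilon$, and hence $\mathrm{err}(w_0)\le(C_0+15)\epsilon$.

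Let $\mathrm{miss}(w)=\mathbb P(x\notin S_w\mid y=1)$. The positives are independent of $\mathcal N$. By Chernoff's bound and a union bound, with probability at least $1-\delta/2$ every $w\in\mathcal N$ satisfies
$$\mathrm{miss}(w)\le2\,\widehat{\mathrm{miss}}(w)+\epsilon,\qquad\widehat{\mathrm{miss}}(w)\le2\,\mathrm{miss}(w)+\epsilon.$$
Now use $\mathbb P(S_w)=\pi+\mathrm{err}(w)-2\pi\,\mathrm{miss}(w)$ and $\mathrm{miss}(w)\le\mathrm{err}(w)/\pi$:
$$\begin{aligned}\pi+\mathrm{err}(\hat w)&\le\mathbb P(S_{\hat w})+2\,\mathrm{miss}(\hat w)\le\mathrm{crit}(\hat w)+6\epsilon\le\mathrm{crit}(w_0)+6\epsilon\\&\le\mathbb P(S_{w_0})+8\,\mathrm{miss}(w_0)+14\epsilon\le\pi+\frac{9\,\mathrm{err}(w_0)}\pi+14\epsilon.\qquad∎\end{aligned}$$

### Proof of Theorem 3

**(a)** Take $\kappa(x,x')=(1+\langle x,x'\rangle)^k$. Its features are the monomials of degree at most $k$, each multiplied by a number that is at least $1$. So $p=p_{w^*}$ for some $\|w^*\|\le1$.

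Let $\epsilon$ be a small enough absolute multiple of $\epsilon_0$, let $B=\sqrt{2/\epsilon}$, and let $n=\max\{4,\lceil k/(2\theta)\rceil\}$. Then $\eta\ge c\tau/\log(1/\tau)$ for a suitable $c(k,\epsilon_0,\theta)$. Assumption 1 holds, and $J$ does not depend on $d$.

Minkowski's inequality gives $\big\|\,\|x\|\,\big\|_{L^q}\le2q\sqrt d$. Conditioning on $x'$ then gives $\|\langle x,x'\rangle\|_{L^q}\le4q^2\sqrt d$. Hence
$$\rho\le(1+4k^2J^2\sqrt d)^k=O(d^{k/2}),\qquad R^2\le(1+16k^2d)^k=O(d^k).$$
Apply Theorem 2 with $\delta=0.1$.

**(b)** We hide an index $s$, taking $M=\Omega(d^{k/2})$ values, in the degree-$k$ monomials of $x$. We use hypercontractivity: a polynomial of degree $r$ in independent signs has $L^q$ norm at most $(q-1)^{r/2}$ times its $L^2$ norm (O'Donnell 2014, Theorem 9.21).

Let $N$ be a power of two, and let $\mathsf H$ be an $N\times N$ Hadamard matrix. Let $\xi^1,\xi^2,\dots$ be independent uniform vectors in $\{-1,1\}^N$, independent of $s$. Unused coordinates of $x$ are set to zero.

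*Even $k$.* Take the largest $N$ with $kN\le d$, and let $s$ be uniform on $[N]^{k/2}$. For $l\le k/2$ and $i\le N$, give $x$ the two coordinates
$$x_{l,i}=\xi^l_i,\qquad\tilde x_{l,i}=\mathsf H_{s_l,i}\,\xi^l_i.$$
Given $s$, the variable $\langle u,x\rangle$ is linear in independent signs, with variance at most $2\|u\|^2$. So $x$ is subgaussian. Moreover,
$$\prod_{l\le k/2}x_{l,i_l}\tilde x_{l,i_l}=\prod_{l\le k/2}\mathsf H_{s_l,i_l}.$$

*Odd $k\ge3$.* Take the largest $N$ with $kN^2\le d$, and let $s$ be uniform on $[N]^k$. Reading $l$ cyclically modulo $k$, put
$$x_{l,i,j}=\mathsf H_{s_l,i}\,\xi^l_i\,\xi^{l+1}_j.$$
Given $s$, these coordinates are orthonormal polynomials of degree two in the signs. So $x$ is subexponential. Moreover,
$$\prod_{l\le k}x_{l,i_l,i_{l+1}}=\prod_{l\le k}\mathsf H_{s_l,i_l}.$$

In both cases $s$ takes $M\ge(d/4k)^{k/2}$ values. As $(i_l)$ varies, the displayed monomials are distinct, and their values form an orthonormal basis for the functions of $s$. By Parseval's identity, every $\{-1,1\}$-valued function $f(s)$ equals $p(x)$ for a polynomial $p$ of degree $k$ whose squared coefficients sum to $1$.

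Split the values of $s$ into $M/2$ pairs. On each pair let $f$ take opposite signs, oriented independently and uniformly at random, and put $y=f(s)$. Every resulting law has $\pi=1/2$, lies in the required family, and has the same marginal of $x$.

A labeled example of either kind selects a uniform pair and reveals only its orientation. After at most $M/4$ examples, at least half of the pairs still have uniformly random orientations. The expected error is therefore at least $1/4$. Learning would make it at most $\epsilon_0+0.1<1/4$.

**(c) and (d)** Let $D=\binom dk\ge3$, let $w$ be uniform on the unit sphere of $\mathbb R^D$, and put
$$p(x)=\sum_{|S|=k}w_S\prod_{i\in S}x_i,\qquad x\text{ uniform on }\{-1,1\}^d.$$
Then $\mathbb E_xp=0$ and $\mathbb E_xp^2=1$. For fixed $x$, the variable $p(x)$ is distributed as $\sqrt D\,w_1$. It has density at most $1/2$ and fourth moment at most $3$. By Markov's inequality, a set of $w$ of probability at least $0.8$ satisfies
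$$\mathbb P_x(0<p<\tau)\le5\tau,\qquad\mathbb E_xp^4\le30.$$
For these $w$, Hölder's inequality gives $\mathbb E_x|p|\ge30^{-1/2}$. Cauchy–Schwarz then gives $\mathbb P_x(p>0)\ge(\mathbb E_x|p|/2)^2\ge1/120$.

Let $y=1$ exactly when $p(x)>0$. For (d), use this law, which lies in $\mathcal P_{\rm sg}(5\tau)$ and has a marginal that does not depend on $w$. For (c), condition it on $p\notin(0,\tau)$. This removes mass at most $0.0005$, and the result lies in $\mathcal P_{\rm sg}(0)$.

In either case, a classifier $h$ with error at most $\epsilon_0$ disagrees with $y$ on at most a $0.0015$ fraction of the cube. Let $\hat h$ be its vector of degree-$k$ Fourier coefficients, so that $\|\hat h\|\le1$. Then
$$\langle w,\hat h\rangle=\mathbb E_x[hp]\ge30^{-1/2}-2\sqrt{0.0015}>0.1.$$
The cap $\{w_1\ge t\}$ has measure at most $e^{-Dt^2/2}$ (Ball 1997, Lemma 2.2). So for $h$ independent of $w$, the displayed event has probability at most $e^{-D/200}$.

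Each example, of any kind, has density at most $200$ with respect to the uniform law on the cube, or on the cube times $\{-1,1\}$. These reference laws do not depend on $w$. Changing measure, a learner that uses $m$ examples must satisfy
$$0.8\cdot0.9\le200^m\,e^{-D/200}.$$
Hence $m=\Omega(d^k)$. In (d) the unlabeled instances already follow the reference law, so only labeled examples count toward $m$. ∎

## References

Balcan, M.-F., and Blum, A. 2010. A discriminative model for semi-supervised learning. *Journal of the ACM* 57(3).

Ball, K. 1997. An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

Barbour, A. D. 1986. Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields* 72.

Bartlett, P. L., and Mendelson, S. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR* 3.

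Benedek, G. M., and Itai, A. 1991. Learnability with respect to fixed distributions. *Theoretical Computer Science* 86.

Cao, X., and Vempala, S. 2023. Contrastive moments: Unsupervised halfspace learning in polynomial time. arXiv:2311.01435.

Denis, F. 1998. PAC learning from positive statistical queries. In *ALT*.

du Plessis, M.; Niu, G.; and Sugiyama, M. 2014. Analysis of learning from positive and unlabeled data. In *NIPS*.

Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.

Elkan, C., and Noto, K. 2008. Learning classifiers from only positive and unlabeled data. In *KDD*.

El-Yaniv, R., and Pechyony, D. 2009. Transductive Rademacher complexity and its applications. *JAIR* 35.

Frei, S.; Zou, D.; Chen, Z.; and Gu, Q. 2022. Self-training converts weak learners to strong learners in mixture models. In *AISTATS*.

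Gong, T.; Wang, G.; Ye, J.; Xu, Z.; and Lin, M. 2018. Margin based PU learning. In *AAAI*.

Joachims, T. 1999. Transductive inference for text classification using support vector machines. In *ICML*.

Kothari, P. K., and Steinhardt, J. 2017. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.

Liu, A., and Li, J. 2022. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*.

Liu, B.; Lee, W. S.; Yu, P. S.; and Li, X. 2002. Partially supervised classification of text documents. In *ICML*.

Marcinkiewicz, J. 1939. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* 44.

Michelen, M., and Sahasrabudhe, J. 2019. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Sabato, S.; Srebro, N.; and Tishby, N. 2013. Distribution-dependent sample complexity of large margin learning. *JMLR* 14.

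Singh, A.; Nowak, R.; and Zhu, X. 2008. Unlabeled data: Now it helps, now it doesn't. In *NIPS*.

Tolstikhin, I.; Blanchard, G.; and Kloft, M. 2014. Localized complexities for transductive learning. In *COLT*.

Vapnik, V. 1998. *Statistical Learning Theory*. Wiley.

Yang, Y. 2026. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459.
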